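# Minimax Tests of Proportionality and Heredity for High-Dimensional Interactions with an Exposure Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong heredity `sail` model makes each interaction with an exposure a multiple of the corresponding main effect, and its oracle property presupposes that the truth has this form. We determine how large a departure from this form must be before any procedure can detect it. We consider $n$ observations on $p$ predictors, at most $s$ of them active, with $m$ basis functions each. We assume mutually independent predictors and exposure, known localized orthonormal bases, Gaussian errors and a bounded signal. When $s\ge\sqrt p$ is large and $m\ge2$, the smallest detectable excess prediction error of the `sail` model has order $\sqrt{ms}\,p^{1/4}/n$, provided that this quantity is small and $n\gtrsim m\sqrt p$. This is a case of a sharp rate for testing that many coefficient matrices all have rank at most $r$. Heredity itself is harder to check. For fixed $m$, $s\ge p^{1/2+\zeta}$ and $n\ge s/\log p$, testing a quantitative form of heredity against pure interactions has rate $s/(n\log p)$. Thus, for fixed $m$, $s=p$ and a small fixed effect size, order $p^{1/2}$ observations suffice to detect interactions, order $p^{3/4}$ are necessary and sufficient to check proportionality, and order $p/\log p$ are necessary and sufficient to check heredity.

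## 1 Introduction

Studies of gene-environment interaction usually have too few subjects to estimate every interaction freely, so their methods rely on structural assumptions. Bhatnagar et al. [2] proposed `sail`, which extends a reparametrization of Choi et al. [9] to non-linear effects of many predictors and one exposure. For a fixed number of predictors, they give an oracle property when the truth belongs to the reparametrized model.

If the truth lies outside that model, no choice of penalty, tuning or algorithm removes the approximation error. This error measures how much can be gained by enlarging the model. We ask how well data can reveal it, and hence how far the assumption behind the oracle property can be replaced by evidence.

### 1.1 A sparse additive interaction model

We observe $n$ independent copies of $(Y,E,X_1,\dots,X_p)$, where

$$Y=f_0(E)+\sum_{j=1}^p f_j(E,X_j)+\varepsilon,\qquad f_j(e,x)=\phi(e)^\top B_j\psi_j(x).\tag{1}$$

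Here $\phi$ holds $q$ basis functions of the exposure, $\psi_j$ holds $m$ centered basis functions of $X_j$, and $B_j$ is a $q\times m$ matrix. The variables $E,X_1,\dots,X_p$ and $\varepsilon\sim N(0,1)$ are independent, and the bases are known, orthonormal and localized. Section A.1 states these conditions precisely. The parameter space $\mathcal F_s$ consists of the models with

$$\#\{j:B_j\ne0\}\le s,\qquad \|f_0\|_\infty\le1,\qquad \sum_{j=1}^p\|f_j\|_\infty^2\le1 .$$

The setting of [2] is $q=2$, $\phi(E)=(1,E)^\top$ with $E$ standardized, and $f_0(E)=\beta_0+\beta_EE$. The rows of $B_j$ are then the main effect $\theta_j$ and the interaction $\tau_j$. Larger $q$ covers exposures with several levels and tensor product bases.

### 1.2 Proportionality and heredity

Strong heredity `sail` sets $\tau_j=\gamma_j\beta_E\theta_j$. This imposes two different restrictions.

The first is *proportionality*: every $B_j$ has rank at most one. With singular values $\sigma_1\ge\sigma_2\ge\cdots$, define

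$$D_r=\sum_{j=1}^p\sum_{u>r}\sigma_u^2(B_j).$$

By orthonormality and the Eckart–Young theorem, $D_1$ is the infimum of the excess prediction error over all strong heredity `sail` models.

The second is *heredity*: $\theta_j=0$ forces $\tau_j=0$. As stated this cannot be tested, because an arbitrarily small change in $\theta_j$ restores it. We therefore fix $\Gamma>0$ and test $\|\tau_j\|\le\Gamma\|\theta_j\|$, a magnitude constraint like that of Bien et al. [3]. The alternative contains pure interactions, as in simulation scenario 1(c) of [2].

**Table 1:** The two testing problems. All hypotheses are subsets of $\mathcal F_s$.

| Problem | Null | Alternative | Minimax risk |
|---|---|---|---|
| Rank $r$ (proportionality if $r=1$) | $D_r=0$ | $D_r\ge\rho^2$ | $\mathcal R_r(\rho)$ |
| Heredity ($q=2$) | $\lVert\tau_j\rVert\le\Gamma\lVert\theta_j\rVert$ for all $j$ | $\sum_{j:\theta_j=0}\lVert\tau_j\rVert^2\ge\rho^2$ | $\mathcal R_{\rm her}(\rho)$ |

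The minimax risk is the infimum, over all tests, of the largest type I error plus the largest type II error.

### 1.3 Toy example

Let $E=\pm1$ with equal probability and $m=2$. Consider the two effects

$$\pm\frac{\delta}{\sqrt2}(1+E)\psi_{j1}(X_j)\qquad\text{and}\qquad\pm\frac{\delta}{\sqrt2}(1-E)\psi_{j2}(X_j),$$

with independent random signs. Select about $s$ predictors at random.

- In population I, each selected predictor receives one of the two effects at random. Then $\tau_j=\pm\theta_j$, so `sail` is correct.
- In population II, each selected predictor receives both effects or neither, with equal probability. Then $\tau_j\perp\theta_j$ and $D_1\asymp s\delta^2$.

The coefficients in the two populations have the same moments up to order three. Heuristically, the evidence separating them is of order $(s^2/p)(n\delta^2)^4$ when $s\ge\sqrt p$. This reaches one at $s\delta^2\asymp s^{1/2}p^{1/4}/n$. Theorem 1 makes the calculation rigorous and shows that no other departure is harder to detect, up to a constant factor.

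### 1.4 Related work

Minimax rates for *estimation* under heredity are given by She et al. [17] and Ye and Yang [19]. Tests against proportional interactions in clinical trials go back to Follmann and Proschan [11]. There, proportionality describes the alternative, whereas here it is the null.

Testing $B_1=\dots=B_p=0$ is the case $r=0$. It was studied by Baraud [1] and Ingster and Lepski [12], and for linear regression by Ingster et al. [13]. The sharp result for sparse additive signals in white noise is due to Kotekal and Gao [14]. For $m$-dimensional components their rate is $s(\sqrt{mL}+L)/n$ with $L=\log(1+p/s^2)$. For $r\ge1$ the null is a singular set with a growing number of nuisance parameters, and we find that $p/s^2$ must be replaced by its $(r+1)$th root.

Rank tests for one matrix are studied in [8]. Sturma et al. [18] test many polynomial constraints through unbiased estimates, an idea that we also use. The closest problem to our toy example is the detection of simultaneous signals in two Gaussian sequences. Cai and Tan [6] treat it for sparsity below $\sqrt p$, using products of unbiased estimates of squares.

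Matching moments for lower bounds and approximating by polynomials for upper bounds are due to Lepski et al. [15] and Cai and Low [5]. Carpentier and Verzelen [7] carried moment matching to Gaussian-design regression. They obtained the rate $s/(n\log p)$ for testing $s$-sparsity when $p^{1/2+\zeta}\le s\le cn/\log p$. Our Theorem 2 follows this tradition for a different null. Fan et al. [10] use moment matching to bound the sample size needed to learn a prior in regression. Liu and Lin [16] consider multiple testing of product nulls, while we study one global test.

This paper makes three contributions, all in the model of Section 1.1. First, we find the minimax rate for the blockwise rank problem up to constants, under an explicit lower bound on $n$. To our knowledge this rate is new even in a Gaussian sequence model. Second, we find the rate for testing heredity when $m$ is fixed and $s\ge p^{1/2+\zeta}$. Third, we give a short total variation inequality that allows a fixed number of moments to be matched in regression, even when $s$ exceeds $n$.

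Section 2 describes the tests, Section 3 states the results, and Section 4 discusses their limitations. Proofs are in Appendix A.

## 2 Computation

Both tests combine marginal covariances from disjoint folds of the data. For a fold of size $N$, let

$$A_j=N^{-1/2}\sum_{i\in\text{fold}}Y_i\,\phi(E_i)\psi_j(X_{ij})^\top,\qquad\text{so that}\quad \mathbb EA_j=\sqrt N B_j.\tag{2}$$

Neither test requires fitting the model.

### 2.1 Testing proportionality

Let $x_{1j}\ge\dots\ge x_{qj}$ be the eigenvalues of $NB_jB_j^\top/\sqrt m$. From $2\ell$ folds, form $G_a=A_j^{(2a-1)}A_j^{(2a)\top}/\sqrt m$ for $a=1,\dots,\ell$, and set

$$U_{\ell j}=\frac1{\ell!}\sum_{i_1,\dots,i_\ell=1}^q\det\big[(G_a)_{i_a,i_b}\big]_{a,b\le\ell}.\tag{3}$$

The rows of each determinant are independent. Hence $U_{\ell j}$ is unbiased for the elementary symmetric polynomial $e_\ell(x_{1j},\dots,x_{qj})$. In particular, $\mathbb EU_{r+1,j}=0$ exactly when $B_j$ has rank at most $r$. Strong main effects inflate the variance of $U_{r+1,j}$, so we divide by an estimate of its scale. Write

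$$L=\log\Big\{1+(p/s^2)^{1/(r+1)}\Big\},\qquad \Lambda=\sqrt{mL}+L.\tag{4}$$

**Algorithm 1** (Test of rank at most $r$)

1. Form $J=2(r+1)^2+2$ folds of size $N=\lfloor n/J\rfloor$. Each use of (3) below has its own folds, shared by all $j$.
2. If $s\ge\sqrt p$, set $I_j=1$. Otherwise set $I_j=\mathbb 1\{U_{1j}>C_2\Lambda/\sqrt m\}$.
3. Compute two copies $U'_{\ell j},U''_{\ell j}$ for each $1\le\ell\le r$. Let $\widehat\Pi_j$ be the maximum of $1$ and their absolute values.
4. Reject if $T=\sum_jI_jU_{r+1,j}/\widehat\Pi_j$ exceeds $C_1\min(s,\sqrt p)$.

### 2.2 Testing heredity

For odd $d$, let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$ and define

$$Q_d(x)=\left(\frac{\mathsf T_d(\sqrt x)}{d\sqrt x}\right)^2=\sum_{a=0}^{d-1}c_ax^a .$$

The absolute coefficients of $\mathsf T_d$ sum to at most $(1+\sqrt2)^d$, and $|\mathsf T_d|\le1$ on $[-1,1]$. Therefore

$$Q_d(0)=1,\qquad 0\le xQ_d(x)\le d^{-2}\ \text{ on }[0,1],\qquad \sum_a|c_a|\le6^d.\tag{5}$$

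Given $\zeta>0$, let $d$ be the largest odd integer not exceeding $(\zeta\log p)/5$. Put $M_0=C_3\sqrt{\log p}$ and $M=(2\Gamma+2)M_0$.

**Algorithm 2** (Test of heredity)

1. On half of the data, rescale (2) to obtain unbiased estimates $\tilde\theta_j,\tilde\tau_j$ of $\sqrt n\theta_j,\sqrt n\tau_j$.
2. Let $\mathcal J=\{j:\|\tilde\theta_j\|\le M_0\}$. Reject if $\|\tilde\tau_j\|>(2\Gamma+1)M_0$ for some $j\in\mathcal J$.
3. From the other half, form $2d$ folds of size $\lfloor n/(4d)\rfloor$. Inner products across pairs of folds give one unbiased estimate $\hat y_j$ of $y_j=n\|\tau_j\|^2$, and $d-1$ unbiased estimates $\hat x_j^{(b)}$ of $x_j=n\|\theta_j\|^2/M^2$.
4. Reject if $T=\sum_{j\in\mathcal J}\hat y_j\sum_ac_a\prod_{b\le a}\hat x_j^{(b)}$ exceeds $2\Gamma^2sM^2/d^2$.

## 3 Theory

We begin with the tool for both lower bounds. Let $\mu_0,\mu_1$ be finitely supported probability measures on $q\times m$ matrices, and let $0<h\le1/2$. Fix $f_0$. For $t\in\{0,1\}$, let $\mathbb P_t$ be the law of the data when $B_1,\dots,B_p$ are drawn independently from $(1-h)\delta_0+h\mu_t$. Define

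$$F_j(B)=\big(\phi(E_i)^\top B\psi_j(X_{ij})\big)_{i\le n},\qquad \Xi_{jj'}=\langle F_j(B),F_{j'}(B')\rangle,$$

where $B,B'$ are independent draws from $(\mu_0+\mu_1)/2$, independent of the design.

**Lemma 1** (Interpolation between priors). *Suppose that the bases are bounded and the errors are standard Gaussian and independent of the design. If $\mu_0$ and $\mu_1$ have the same moments of every degree less than $\kappa$, then*

$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)^2\le\frac{8h^2}{\kappa!}\sum_{j,j'=1}^p\mathbb E\Big[|\Xi_{jj'}|^\kappa e^{|\Xi_{jj'}|}\Big].$$

Changing the priors one predictor at a time would add $p$ separate distances. In Lemma 1 the *squared* distances add, together with cross terms that are small for independent predictors. Neither mixture has to be close to a model without signal.

**Theorem 1** (Rate for proportionality and rank). *Assume (C1) and (C2) of Section A.1. Let $0\le r<\min(q,m)$, $1\le s\le p$ and $\eta\in(0,1)$, and let $L,\Lambda$ be as in (4). There are $c,C>0$, depending only on $q$, $K$ and $\eta$, such that the following hold.*

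*(a) Suppose that $n\ge C$, and that $s\ge\sqrt p$ or $n\ge mL$. If $\rho^2\ge Cs\Lambda/n$, then $\mathcal R_r(\rho)\le\eta$. Algorithm 1 attains this bound.*

*(b) Suppose that $r\ge1$, $s\ge C$ and $n\ge s(\Lambda+\Lambda^2)$. If $\rho^2\le cs\Lambda/n$, then $\mathcal R_r(\rho)\ge1-\eta$.*

For $s\ge\sqrt p$, the rate is

$$\frac{s\Lambda}{n}\asymp\frac{\sqrt m\; s^{r/(r+1)}\,p^{1/(2r+2)}}{n}.$$

For $r=1$ this is $\sqrt{ms}\,p^{1/4}/n$. The condition on $n$ in (b) then asks, up to constants, that the rate be at most one and that $n\ge m\sqrt p$.

When $q=2$, the lower bound uses only null models with $\tau_j=\pm\theta_j$, and alternatives with $\|\tau_j\|=\|\theta_j\|$. The difficulty therefore does not come from a failure of heredity or from large multipliers.

Part (b) also limits what can be certified. Let $\widehat D$ be any upper confidence bound for $D_1$ with coverage $1-\eta$ over $\mathcal F_s$, and apply (b) to the test $\mathbb 1\{\widehat D\ge cs\Lambda/n\}$. It follows that, under some model with $D_1=0$, we have $\widehat D\ge cs\Lambda/n$ with probability at least $1-2\eta$, up to an arbitrarily small error.

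**Theorem 2** (Rate for heredity). *Assume (C1) and (C2), with $q=2$. Fix $m\ge1$, $\Gamma>0$, $\zeta\in(0,1/2]$ and $\eta\in(0,1)$. There are $c,C>0$, depending only on these and on $K$, such that the following hold whenever $p\ge C$, $p^{1/2+\zeta}\le s\le p$ and $n\ge s/\log p$.*

*(a) If $\rho^2\ge Cs/(n\log p)$, then $\mathcal R_{\rm her}(\rho)\le\eta$. Algorithm 2 attains this bound.*

*(b) If $\rho^2\le cs/(n\log p)$, then $\mathcal R_{\rm her}(\rho)\ge1-\eta$, even if every $B_j$ is known to have rank at most one.*

Take $s=p$ and $\eta=1/3$ in both theorems. Since the minimax risk is non-increasing in $n$, we obtain the following.

**Corollary 1** (Sample sizes). *Assume (C1) and (C2), with $q=2$ and with $m\ge2$ and $\Gamma$ fixed. Let $s=p$ be large and let $\rho$ be below a small constant. The least $n$ at which the minimax risk is at most $1/2$ has order*

$$\frac{p^{3/4}}{\rho^2}\ \text{ for proportionality},\qquad\qquad \frac{p}{\rho^2\log p}\ \text{ for heredity}.$$

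By comparison, order $p^{1/2}/\rho^2$ observations suffice to test $\tau_1=\dots=\tau_p=0$ against $\sum_j\|\tau_j\|^2\ge\rho^2$. Indeed, the summed inner product of the second rows of two copies of (2) has mean $N\sum_j\|\tau_j\|^2$. By Lemma 2 below, its variance is at most $18N\sum_j\|\tau_j\|^2+81mp$.

## 4 Discussion

In the model studied here, the two restrictions in `sail` have different costs of verification. Proportionality is a polynomial identity of degree four. It can be checked with polynomially fewer observations than there are parameters. Quantitative heredity is an inequality that defines a set with interior, so no polynomial identity captures it. Checking it saves only a logarithm relative to the number of parameters. Corollary 1 also gives a wide range of sample sizes in which interactions can be detected but neither restriction can be checked.

The results have limitations. The tests use independent predictors, an independent exposure and known orthonormal bases. The lower bounds apply to any larger class of designs containing such a design, but we do not give rates for correlated predictors with an unknown distribution. We do not know whether the condition $n\ge s\Lambda^2$ in Theorem 1(b) can be removed. The number $q$ is fixed, and Theorem 2 does not track the dependence on $m$ or $\Gamma$. The weak heredity reparametrization of [2] defines a different null and is not covered. Finally, the tests are designed to establish rates, and we have not studied their constants or their numerical performance.

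## A Proofs

Matrix norms and inner products are Frobenius, and $\|\xi\|_{L^u}=(\mathbb E|\xi|^u)^{1/u}$. The constants $c,C$ may change from line to line. They depend only on the quantities allowed in the theorem being proved, and never on the auxiliary constants $c_0$ and $R$.

### A.1 Regularity conditions

**(C1)** The variables $E,X_1,\dots,X_p,\varepsilon$ are independent, and $\varepsilon\sim N(0,1)$.

**(C2)** The bases are known and satisfy $\mathbb E\phi\phi^\top=I_q$, $\mathbb E\psi_j=0$ and $\mathbb E\psi_j\psi_j^\top=I_m$. For a constant $K$, $\sup_e\|\phi(e)\|_2\le K$ and $\sup_x\|\psi_j(x)\|_1\le K\sqrt m$.

For fixed $m$, the last condition only says that the bases are bounded. For growing $m$ it holds, for example, for Haar wavelets and uniform predictors.

Given $E$, the $f_j$ are independent and centered. By Hoeffding's lemma, $Y$ is therefore sub-Gaussian with an absolute constant throughout $\mathcal F_s$.

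### A.2 Lemma 1 proof

For $t\in[0,1]$, draw the blocks independently from $\pi_t=(1-h)\delta_0+h\{(1-t)\mu_0+t\mu_1\}$, and write $\mathbb E_t$ for the resulting expectation. Let $\nu=\mu_1-\mu_0$, and let $\varphi$ be any test. Write $\mathbb E_t^{j,B}$ for expectation when block $j$ is set to $B$. The product rule gives

$$\frac{d}{dt}\mathbb E_t\varphi=h\sum_j\int\mathbb E_t^{j,B}\varphi\ \nu(dB).$$

Changing block $j$ from $0$ to $B$ is the same as shifting the error vector $\varepsilon\in\mathbb R^n$ by $F_j(B)$. Hence

$$\int\mathbb E_t^{j,B}\varphi\ \nu(dB)=\mathbb E_t^{j,0}[\varphi\,\xi_j],\qquad \xi_j=\int e^{\langle\varepsilon,F_j(B)\rangle-\|F_j(B)\|^2/2}\,\nu(dB).$$

Put $\iota_j=\mathbb 1\{B_j=0\}/\pi_t(\{0\})$. Then

$$\frac{d}{dt}\mathbb E_t\varphi=h\,\mathbb E_t\Big[\varphi\sum_j\iota_j\xi_j\Big].$$

The $\iota_j$ are independent of each other and of $(\xi_1,\dots,\xi_p)$. They have mean one and second moment at most two. By Cauchy–Schwarz,

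$$\Big|\frac{d}{dt}\mathbb E_t\varphi\Big|^2\le2h^2\sum_{j,j'}|\mathbb E\,\xi_j\xi_{j'}|.$$

Integrating out $\varepsilon$ gives

$$\mathbb E\,\xi_j\xi_{j'}=\iint\mathbb E\,e^{\langle F_j(B),F_{j'}(B')\rangle}\,\nu(dB)\,\nu(dB').$$

The Taylor terms of degree less than $\kappa$ are polynomials in $B$ of degree less than $\kappa$, so they integrate to zero. The remainder of $e^x$ is at most $|x|^\kappa e^{|x|}/\kappa!$, and $|\nu|\le\mu_0+\mu_1$. Thus

$$|\mathbb E\,\xi_j\xi_{j'}|\le4\,\mathbb E\big[|\Xi_{jj'}|^\kappa e^{|\Xi_{jj'}|}\big]/\kappa!.$$

Integrating over $t$ completes the proof. □

We use the lemma through the usual reduction. If each prior gives probability at least $1-\eta/4$ to its hypothesis and $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\eta/2$, then the minimax risk is at least $1-\eta$.

### A.3 Auxiliary lemmas

The first lemma removes the dependence between predictors that is created by the common response.

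**Lemma 2** (Gaussian comparison). *In $\mathcal F_s$, the vector $A=(A_1,\dots,A_p)$ of (2) has covariance at most $9I$. Suppose that a statistic is affine in each of several independent copies of $A$ separately. If these copies are replaced by independent $N(\mathbb EA,9I)$ vectors, its mean is unchanged and its variance does not decrease.*

*Proof.* Let $g_j=\phi^\top V_j\psi_j$ for fixed matrices $V_j$. Put $g=\sum_jg_j$, $f=\sum_{j\ge1}f_j$ and $a_j=\|f_j\|_\infty$. Write $\mathbb E'$ for expectation given $E$. By independence and centering,

$$\mathbb E'f^2g^2=\sum_j\mathbb E'f_j^2g_j^2+\sum_{j\ne j'}\big(\mathbb E'f_j^2\,\mathbb E'g_{j'}^2+2\,\mathbb E'f_jg_j\,\mathbb E'f_{j'}g_{j'}\big)\le3\sum_ja_j^2\sum_j\mathbb E'g_j^2 .$$

Hence

$$\operatorname{Var}\sum_j\langle V_j,A_j\rangle\le\mathbb EY^2g^2\le(1+2+6)\,\mathbb Eg^2=9\sum_j\|V_j\|^2.$$

For the second claim, replace one copy at a time. Given the other copies, the statistic has the form $a+\langle v,A\rangle$. Its conditional mean is unchanged, and its conditional second moment $(a+\langle v,\mathbb EA\rangle)^2+v^\top\operatorname{Cov}(A)v$ does not decrease. □

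After this replacement, different blocks are independent.

For the next two lemmas, drop the index $j$. Put $y_u=\max(1,x_u)$, $\Pi_0=1$ and $\Pi_\ell=y_1\cdots y_\ell$.

**Lemma 3** (Variance of minors). *For $1\le\ell\le q$, we have $\operatorname{Var}U_\ell\le C\Pi_\ell\Pi_{\ell-1}$, both before and after the Gaussian replacement.*

*Proof.* By Lemma 2 it suffices to treat the Gaussian case. Expanding the determinant in (3) shows that $U_\ell$ is a linear combination of products of traces of products of the $G_a$. It is therefore invariant under simultaneous orthogonal conjugation, and we may assume that $BB^\top$ is diagonal with decreasing entries. Then

$$\operatorname{Var}(G_a)_{uv}=9(x_u+x_v)/\sqrt m+81\le\frac{Cy_uy_v}{\min(y_u,y_v)},\qquad \mathbb E(G_a)_{uv}^2\le Cy_uy_v .$$

Determinants with a repeated index vanish. What remains is a bounded number of terms $\prod_a(G_a)_{i_a,i_{\pi(a)}}$, with distinct $i_a$ and a permutation $\pi$. For independent factors,

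$$\operatorname{Var}\prod_a\xi_a\le\sum_a\operatorname{Var}(\xi_a)\prod_{b\ne a}\mathbb E\xi_b^2.$$

So each term has variance at most $C(\prod_ay_{i_a})^2/\min_ay_{i_a}\le C\Pi_\ell\Pi_{\ell-1}$. □

**Lemma 4** (Weights). *The ratio $W=\widehat\Pi/\Pi_r$ satisfies $\mathbb EW\le C$ and $\mathbb EW^{-2}\le C$.*

*Proof.* For $\ell\le r$ we have $0\le\mathbb EU_\ell\le C\Pi_\ell$. Lemma 3 then gives $\mathbb EU_\ell^2\le C\Pi_r^2$, which proves the first bound.

For the second, let $t$ be the number of indices $u\le r$ with $x_u\ge1$, so that $\Pi_r=\Pi_t$. For $1\le\ell\le t$ we have $\mathbb EU_\ell\ge\Pi_\ell$. Say that level $\ell$ fails if both copies of $U_\ell$ are smaller than $\Pi_\ell/2$ in absolute value. By Chebyshev's inequality and Lemma 3, this has probability at most $C/y_\ell^2$. Different levels fail independently.

Let $\ell^*$ be the largest level up to $t$ that does not fail, or $0$ if all fail. Then $\widehat\Pi\ge\Pi_{\ell^*}/2$, and

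$$\mathbb P(\ell^*=\ell)\le\prod_{u=\ell+1}^tC/y_u^2\le C(\Pi_\ell/\Pi_t)^2 .$$

Summing over $\ell$ gives $\mathbb EW^{-2}\le C$. □

**Lemma 5** (Screening). *Suppose that $s<\sqrt p$, $n\ge mL$ and $B_j=0$. If $C_2$ is large enough, then $\mathbb P(I_j=1)\le s^2/p$.*

*Proof.* We use Bernstein's inequality in moment form [4, Theorems 2.3 and 2.10]. If $\xi_1,\dots,\xi_N$ are independent and centered, with $\mathbb E|\xi_i|^u\le u!\,v\,w^{u-2}/2$ for all $u\ge2$, then

$$\Big\|\sum_i\xi_i\Big\|_{L^{2\ell}}\le C(\sqrt{Nv\ell}+w\ell).$$

Since $B_j=0$, the predictor $X_j$ is independent of $(Y,E)$. For fixed $V$, we have $|\phi^\top V\psi_j|\le K^2\sqrt m\|V\|$, and its second moment given $(Y,E)$ is at most $K^2\|V\|^2$. So the inequality applies to $Y\phi^\top V\psi_j$ with $v=C\|V\|^2$ and $w=C\sqrt m\|V\|$.

Take $\ell=\lceil(r+1)L\rceil$. Since $L\ge\log2$, we have $\ell\le CL$ and $m\ell\le CN$. Hence

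$$\mathbb E\langle V,A_j\rangle^{2\ell}\le(C\ell)^\ell\|V\|^{2\ell}.\tag{6}$$

Average (6) over a standard Gaussian $V$. The left side becomes $(2\ell-1)!!\,\mathbb E\|A_j\|^{2\ell}$. Also $(2\ell-1)!!\ge(\ell/e)^\ell$ and $\mathbb E\|V\|^{2\ell}\le(qm+2\ell)^\ell$. Therefore $\mathbb E\|A_j\|^{2\ell}\le\{C(m+\ell)\}^\ell$.

Now apply (6) with $V$ equal to an independent copy $A_j'$. This gives

$$\|\langle A_j,A_j'\rangle\|_{L^{2\ell}}\le C\sqrt{\ell(m+\ell)}\le C\Lambda.$$

Since $U_{1j}=\langle A_j,A_j'\rangle/\sqrt m$, Markov's inequality yields $\mathbb P(I_j=1)\le e^{-\ell}\le s^2/p$. □

### A.4 Theorem 1 proof

Throughout, $k=r+1$.

**Part (a).** Let $b=\min(s,\sqrt p)\ge1$ and $x_*=\Lambda/\sqrt m$. If $s\ge\sqrt p$, then $x_*\asymp(p/s^2)^{1/(2k)}$. Otherwise $x_*\ge\sqrt{\log2}$. In both cases, using Lemma 5 in the second,

$$s\min(1,x_*)^k\ge cb,\qquad\sum_j\mathbb EI_j\le Cb^2.\tag{7}$$

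Put $z_j=x_{kj}\min(1,x_{kj})^r$. Then

$$e_k(x_{1j},\dots,x_{qj})\ge x_{1j}\cdots x_{kj}\ge\Pi_{rj}z_j,\qquad \Pi_{kj}\le\Pi_{rj}(1+z_j).$$

Let $\mathcal G$ denote the folds used in steps 2 and 3. Given $\mathcal G$, the statistic $T$ is affine in each remaining fold. Lemmas 2 and 3 give

$$\mathbb E[T\mid\mathcal G]\ge\sum_jI_jz_j/W_j,\qquad \operatorname{Var}(T\mid\mathcal G)\le C\sum_jI_jW_j^{-2}(1+z_j).$$

Since $I_j$ and $W_j$ are independent, Lemma 4 and (7) imply

$$\mathbb E\operatorname{Var}(T\mid\mathcal G)\le C\Big(b^2+\sum_jz_j\Big).\tag{8}$$

*Type I error.* Under the null, $\mathbb E[T\mid\mathcal G]=0$ and every $z_j=0$. So $\mathbb ET^2\le Cb^2$, and a large $C_1$ makes the error at most $\eta/2$.

*Type II error.* Let $R\ge1$ be a large constant. We have $\sum_jx_{kj}\ge ND_r/(q\sqrt m)$. If the constant in the theorem is large enough relative to $R$, then $\sum_jx_{kj}\ge2Rsx_*$ under the alternative. Define

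$$\mathcal S=\{j:x_{kj}>Rx_*\},\qquad Z=\sum_{j\in\mathcal S}z_j .$$

At most $s$ blocks are non-zero, so

$$\sum_{j\notin\mathcal S}x_{kj}\le Rsx_*\le\sum_{j\in\mathcal S}x_{kj}.$$

Because $\min(1,x)^r$ is non-decreasing, this and (7) give

$$Z\ge Rs\min(1,x_*)^k\ge cRb,\qquad\sum_jz_j\le2Z.\tag{9}$$

Each $j\in\mathcal S$ is likely to pass the screen. This is trivial if $s\ge\sqrt p$. Otherwise $\mathbb EU_{1j}\ge x_{1j}>Rx_*$ and $\operatorname{Var}U_{1j}\le C\max(1,x_{1j})$. Chebyshev's inequality then gives $\mathbb P(I_j=0)\le C/R$ for large $R$.

By Markov's inequality and Lemma 4, with probability at least $1-\eta/4$ both

$$\sum_{j\in\mathcal S}I_jz_j\ge Z/2\qquad\text{and}\qquad\sum_{j\in\mathcal S}z_jW_j\le CZ .$$

On this event, Cauchy–Schwarz gives

$$\mathbb E[T\mid\mathcal G]\ge\frac{(\sum_{\mathcal S}I_jz_j)^2}{\sum_{\mathcal S}z_jW_j}\ge c'Z$$

for a constant $c'>0$. By (8) and (9),

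$$\mathbb P\big(|T-\mathbb E[T\mid\mathcal G]|>c'Z/2\big)\le C(b^2+Z)/Z^2\le C/R .$$

Choose $R$ so large that this is at most $\eta/4$ and $c'Z/2>C_1b$. The type II error is then at most $\eta/2$.

**Part (b).** Let $h=s/(2p)$ and $\delta^2=c_0\Lambda/n$, where $c_0\le1$ is a small constant.

*The priors.* Fix orthonormal vectors $u_1,\dots,u_k\in\mathbb R^q$. When $q=2$, take $(1,\pm1)^\top/\sqrt2$. Fix $k$ disjoint subsets of $\{1,\dots,m\}$, each of size $m'=\lfloor m/k\rfloor$. Let $v_a$ have independent uniform entries $\pm1/\sqrt{m'}$ on the $a$th subset, and zeros elsewhere. Set

$$B=\delta\sum_{a=1}^k\omega_au_av_a^\top .$$

Under $\mu_0$, the vector $\omega$ is uniform on the elements of $\{0,1\}^k$ with an odd number of zeros. Under $\mu_1$, it is uniform on those with an even number of zeros.

These measures have the same moments of degree less than $2k$. To see this, consider a monomial in the entries of the vectors $\omega_av_a$. Its mean is zero unless every exponent is even. If every exponent is even and the degree is less than $2k$, the monomial omits some $a$. Any $k-1$ coordinates of $\omega$ are uniform under both measures, so the two means agree.

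*The hypotheses.* Under $\mu_0$, the rank is at most $r$. Under $\mu_1$, with probability $2^{-r}$, the block has $k$ singular values equal to $\delta$ and contributes $\delta^2$ to $D_r$.

By (C2), $|\phi^\top B\psi_j|\le\beta:=K^2\sqrt{2k}\,\delta$. Since $n\ge s\Lambda$, we have $s\beta^2\le Cc_0\le1$.

By Chebyshev's inequality, with probability at least $1-C/s$ there are at most $s$ non-zero blocks. With the same probability bound, the second prior also has $D_r\ge2^{-r}s\delta^2/4$. So, for large $s$, each prior gives probability at least $1-\eta/4$ to its hypothesis, with $\rho^2=2^{-r-2}c_0s\Lambda/n$.

*The distance.* Given $B$ and $B'$, the variable $\Xi_{jj'}$ is a sum of $n$ independent terms bounded by $\beta^2$. Its mean is $n\langle B,B'\rangle\mathbb 1\{j=j'\}$. By Hoeffding's lemma and $n\ge s\Lambda^2$, its centered part is sub-Gaussian with variance proxy

$$n\beta^4\le Cc_0^2/s\le Cc_0^2L.\tag{10}$$

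The last step uses $sL\ge s\log(1+1/s)\ge\log2$.

For $j\ne j'$, the first bound in (10) gives

$$\mathbb E\big[\Xi_{jj'}^{2k}e^{|\Xi_{jj'}|}\big]\le C(c_0^2/s)^k\le Cc_0^{2k}/s^2,\tag{11}$$

because $k\ge2$.

For $j=j'$, note that

$$n\langle B,B'\rangle=c_0\Lambda\sum_a\omega_a\omega_a'\langle v_a,v_a'\rangle.$$

If $L\le m$, this is sub-Gaussian with variance proxy $kc_0^2\Lambda^2/m'\le Cc_0^2L$. If $L>m$, it is bounded in absolute value by $2kc_0L$. Together with (10), either case gives

$$\|\Xi_{jj}\|_{L^{4k}}\le Cc_0(\sqrt L+L),\qquad\mathbb Ee^{2|\Xi_{jj}|}\le2e^{Cc_0L}.$$

Now use Cauchy–Schwarz, $1+L\le4e^{L/4}$ and $Le^{L/2}\le e^L-1$. For small $c_0$,

$$\mathbb E\big[\Xi_{jj}^{2k}e^{|\Xi_{jj}|}\big]\le Cc_0^{2k}(L+L^2)^ke^{L/4}\le Cc_0^{2k}(e^L-1)^k=Cc_0^{2k}\,p/s^2.\tag{12}$$

Insert (11) and (12) into Lemma 1, with $\kappa=2k$. We obtain $\mathrm{TV}(\mathbb P_0,\mathbb P_1)^2\le Cc_0^{2k}$, which is at most $\eta^2/4$ for small $c_0$. □

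### A.5 Theorem 2 proof

**Part (a).** Since $m$ is fixed, the entries of $Y\phi\psi_j^\top$ are sub-Gaussian with a bounded constant. If $C_3$ is large, a union bound shows that with probability at least $1-\eta/4$,

$$\|\tilde\theta_j-\sqrt n\theta_j\|\le M_0\quad\text{and}\quad\|\tilde\tau_j-\sqrt n\tau_j\|\le M_0\qquad\text{for all }j.$$

We condition on a first half-sample for which this holds.

Under the null, every $j\in\mathcal J$ has $\sqrt n\|\tau_j\|\le2\Gamma M_0$, so step 2 does not reject. Under either hypothesis, if step 2 does not reject, then:

- $\mathcal J$ contains every $j$ with $\theta_j=0$;
- every $j\in\mathcal J$ has $x_j\le1$ and $y_j\le M^2$.

The conditional mean of $T$ is $\sum_{j\in\mathcal J}y_jQ_d(x_j)$, and all its terms are non-negative. Under the alternative, it is at least $n\rho^2$. Under the null, $y_j\le\Gamma^2M^2x_j$, so by (5) it is at most

$$t_0:=\Gamma^2sM^2/d^2\asymp s/\log p .$$

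For large $p$ we have $n\ge4d$, so the folds in step 3 have size at least $n/(8d)$. After rescaling, their estimates have covariance at most $72d\,I$. Enlarge $C_3$ so that $M^2\ge72d\sqrt m$.

The statistic $T$ is affine in each fold, so Lemma 2 applies. After the Gaussian replacement, for $j\in\mathcal J$,

$$\mathbb E(\hat x_j^{(b)})^2\le(1+x_j)^2\le4,\qquad\mathbb E\hat y_j^2\le(y_j+M^2)^2\le4M^4 .$$

By (5) and Minkowski's inequality, each summand of $T$ has second moment at most $4M^4\,144^d\le4M^4p^\zeta$. The conditional standard deviation of $T$ is therefore at most $2M^2p^{(1+\zeta)/2}$. This is $o(t_0)$, since $s\ge p^{1/2+\zeta}$.

The rejection threshold is $2t_0$. If $n\rho^2\ge3t_0$ and $p$ is large, Chebyshev's inequality bounds each conditional error by $\eta/4$.

**Part (b).** Now let $d$ be an odd integer in $[\log p,\log p+2]$. For $|i|\le3d$, put

$$u_i=\sin\frac{\pi i}{6d},\qquad w_i=\epsilon_i\,Q_d(u_i^2)^2,$$

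where $\epsilon_{\pm3d}=1/2$ and $\epsilon_i=1$ otherwise.

For every polynomial $P$ of degree less than $6d$,

$$\sum_{|i|\le3d}(-1)^i\epsilon_iP(u_i)=0.\tag{13}$$

Indeed, the alternating sum of a trigonometric polynomial of degree less than $6d$ over the $12d$ points $\pi i/(6d)$ is zero. Indices $i$ and $6d-i$ have the same sine and the same parity, so folding this sum gives (13).

The polynomial $Q_d(u^2)^2$ has degree $4d-4$ in $u$. By (13), the weights $w_i$ with even $i$ and those with odd $i$ define measures with the same moments of degree less than $2d$. In particular, they have the same total mass $w_*$.

We have $|u_i|\ge|i|/(3d)$. By (5), $w_0=1$ and $w_i\le(du_i)^{-4}$ for $i\ne0$. Hence

$$1\le w_*\le C,\qquad\sum_iw_iu_i^2\le C/d^2.\tag{14}$$

Let $\delta^2=c_0d/n$, and let $v$ be a fixed unit vector in $\mathbb R^m$. To index $i$ associate the rank-one block

$$\theta=\delta u_i\,v,\qquad\tau=\frac{\delta\min(1,\Gamma)}{3d}\,v .$$

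Let $\mu_0$ choose an odd $i$, and $\mu_1$ an even $i$, with probability $w_i/w_*$. Take $h=s/(2p)$.

Every block with $i\ne0$ satisfies $\|\tau\|\le\Gamma\|\theta\|$. The block with $i=0$ is a pure interaction, and it has $\mu_1$-probability $1/w_*$. By Chebyshev's inequality, with probability at least $1-C/s$ there are at most $s$ non-zero blocks and, under the second prior,

$$\sum_{j:\theta_j=0}\|\tau_j\|^2\ge cs\delta^2/d^2\ge c\,c_0\,\frac{s}{n\log p}.$$

By (14) and $n\ge s/\log p$, under both priors

$$\mathbb E\sum_j\|f_j\|_\infty^2\le Cs\delta^2/d^2\le Cc_0 .$$

By Markov's inequality, for small $c_0$ and large $p$, each prior gives probability at least $1-\eta/4$ to its hypothesis.

Finally, $|\Xi_{jj'}|\le Cn\delta^2=Cc_0d$ for all $j,j'$. Since $(2d)!\ge(2d/e)^{2d}$, a small $c_0$ gives

$$\frac{|\Xi_{jj'}|^{2d}e^{|\Xi_{jj'}|}}{(2d)!}\le(Cc_0)^{2d}e^{Cc_0d}\le e^{-4d}\le p^{-4}.$$

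Lemma 1 with $\kappa=2d$ yields $\mathrm{TV}(\mathbb P_0,\mathbb P_1)^2\le2p^{-2}$, which completes the proof. □
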